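# The Exact Number of Unlabelled Samples Needed to Estimate the Effective Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines, with the sharp constant, how many unlabelled samples are needed to estimate the effective dimension $\mathcal N(\lambda)$ of regularized least squares. For kernels bounded by $\kappa$, as $\mathcal N(\lambda)\to\infty$, relative error $\delta$ is attained with

$$(1+o(1))\,\frac{\kappa\,\operatorname{arccosh}^2(1/\delta)}{4\,\lambda\,\log \mathcal N(\lambda)}$$

samples under every marginal distribution, and no estimator does better in the worst case. A stopping rule reaches this number without prior knowledge of $\mathcal N(\lambda)$. The formula is one case of a general law, which identifies the minimax error for continuous spectral capacity measures with an error of best approximation by band-limited functions.

## 1 Introduction

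The optimal regularization parameter of regularized least squares (RLS) depends on the marginal distribution through the effective dimension [3]. Caponnetto, Rosasco, De Vito and Verri [4] proposed to estimate this quantity from unlabelled data. They proved a concentration bound for its plug-in version and described a procedure that keeps sampling until a prescribed relative error is reached. Their work raises two questions. How many samples does such a procedure really need? And how much of the spectrum can be learned from a given number of samples?

The proof in [4] controls the error of $m$ samples by a multiple of $\lambda^{-2}m^{-1/2}$. Later work [13], [1] showed that the plug-in estimate is accurate to a constant factor once $m$ is of order $\kappa/\lambda$, up to logarithms. Bias-corrected estimates of spectra are known for linear images of vectors with independent coordinates [8] and for Gaussian vectors [7]. Unbiased estimates of the moments of a kernel operator are studied in [5].

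For the Kronecker kernel the eigenvalues are the probabilities of a discrete distribution. There the plug-in rule is known to lose a logarithmic factor [14], [11], [15]. These works determine orders of magnitude, and [12] finds sharp polynomial exponents in related problems. For support size, the upper and lower constants of [15] differ.

This paper answers both questions in the minimax sense, for general bounded kernels and with exact constants. Informally, $m$ samples reveal the Fourier transform of the distribution of the square roots of the eigenvalues up to frequency

$$2\sqrt{m\log\mathcal N(\lambda)/\kappa},$$

and in the worst case nothing beyond it. The best relative error for the effective dimension is then

$$\operatorname{sech}\Big(2\sqrt{m\lambda\log\mathcal N(\lambda)/\kappa}\Big).$$

To our knowledge this exact law is new even for discrete distributions.

Some tools are borrowed. Pairing an unbiased estimate of an approximating functional with a dual pair of priors goes back to [10] and underlies [15]. Complex analysis was applied to Poisson mixtures in [12]. Estimating moments by cycles of the Gram matrix is the method of [8]. The new ingredients are a Cauchy estimate showing that non-commuting features obey the same variance bound as orthogonal ones, and a band-limited estimator and lower bound whose constants match.

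Section 2 fixes notation. Section 3 defines the estimator and proves its concentration. Section 4 proves optimality and gives the sequential procedures.

## 2 Learning Theory and Spectral Estimation

### 2.1 Covariance Operators and Effective Dimension

Let $K$ be a measurable positive definite kernel on $X$, with separable reproducing kernel Hilbert space $\mathcal H$ and $K(x,x)\le\kappa$. Put $K_x=K(\cdot,x)$ and $P_x=\langle\cdot,K_x\rangle K_x$. For a marginal distribution $\rho$, the covariance operator $T=\int P_x\,d\rho(x)$ has positive eigenvalues $t_i$ and orthonormal eigenvectors $e_i$. The effective dimension is

$$\mathcal N(\lambda)=\sum_i\frac{t_i}{t_i+\lambda}.$$

We use throughout that

$$\mathcal N(\lambda)\le\kappa/\lambda,\qquad \mathcal N(\lambda)/b\le\mathcal N(b\lambda)\le\mathcal N(\lambda)\quad(b\ge1).$$

For a bounded continuous even function $u:\mathbb R\to\mathbb R$ we also consider

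$$\mathcal N_u(\lambda)=\sum_i\frac{t_i}{t_i+\lambda}\,u\big(\sqrt{t_i/\lambda}\big).$$

Besides $\mathcal N(\lambda)$, this family contains the variance term $\operatorname{Tr}[T^2(T+\lambda)^{-2}]$, the local complexity $\sum_i\min(1,t_i/\lambda)$, and the degrees of freedom $\operatorname{Tr}[1-e^{-T/\lambda}]$ of gradient flow.

An estimator observes independent inputs drawn from $\rho$. It may know $K$, $\kappa$ and $\lambda$, and may be randomized. Our lower bounds use the *Kronecker kernel*

$$K(x,x')=\kappa\,\mathbf 1\{x=x'\ne0\}\qquad\text{on }X=\{0,1,2,\dots\}.$$

Its eigenvalues are the numbers $\kappa\rho(\{x\})$, $x\ne0$.

This kernel already shows that the plug-in estimate needs $m\gtrsim\kappa/\lambda$. If $d$ nonzero points have mass $\lambda/\kappa$ each and the rest of the mass is at $0$, then $\mathcal N(\lambda)=d/2$. The empirical covariance operator has expected rank at most $md\lambda/\kappa$.

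### 2.2 Band-Limited Functions and Poisson Samples

Let $\mathcal B_\tau$ be the space of even entire functions of exponential type at most $\tau$ that are real and bounded on $\mathbb R$. By the Paley–Wiener–Schwartz theorem, these are the real even bounded functions with Fourier transform supported in $[-\tau,\tau]$. Bernstein's inequality and the Phragmén–Lindelöf principle [2] give

$$|G^{(j)}(v+ir)|\le\tau^je^{\tau|r|}\|G\|_\infty\qquad(G\in\mathcal B_\tau,\ j\ge0),\tag{1}$$

where $\|\cdot\|_\infty$ is the supremum on $\mathbb R$.

A *Poisson sample of rate $m$* consists of $M\sim\mathrm{Poisson}(m)$ independent inputs. We use two standard facts [9, Chapters 4 and 18]. First, the sum of an integrable function $f$ over ordered $j$-tuples of distinct sample indices has mean $m^j\int f\,d\rho^j$. Second, every square integrable symmetric statistic $U$ satisfies

$$\operatorname{Var}U=\sum_{k\ge1}\frac{m^k}{k!}\int\big(\mathbb E\,\nabla_{x_1}\cdots\nabla_{x_k}U\big)^2d\rho^k,\tag{2}$$

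where $\nabla_xU$ is the change in $U$ when $x$ is added to the sample.

## 3 Band-Limited Empirical Effective Dimension

Every band-limited function of $\sqrt T$ that vanishes at zero has a trace that can be estimated without bias.

**Definition 1** *Let $G\in\mathcal B_\tau$ with $G(0)=0$, and write $G(\sqrt t)=\sum_{j\ge1}a_jt^j$. For a Poisson sample of rate $m$, set*

$$U_G=\sum_{j=1}^{M}\frac{a_j}{m^j}\sum_{i_1,\dots,i_j\ \mathrm{distinct}}K(x_{i_1},x_{i_2})K(x_{i_2},x_{i_3})\cdots K(x_{i_j},x_{i_1}).$$

*For $\sigma>0$, the band-limited empirical effective dimension $\widehat{\mathcal N}_\sigma(\lambda)$ is $U_G$ for*

$$G(\sqrt\lambda\,v)=\frac{v^2}{1+v^2}\Big(1-\frac{\cos\sigma v}{\cosh\sigma}\Big).\tag{3}$$

The last factor in (3) vanishes at $v=\pm i$, so this $G$ belongs to $\mathcal B_{\sigma/\sqrt\lambda}$.

**Theorem 1** *Let $G\in\mathcal B_\tau$ with $G(0)=0$, and let $s=\kappa\tau^2/(4m)$. For every kernel bounded by $\kappa$ and every marginal,*

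$$\mathbb E\,U_G=\operatorname{Tr}G(\sqrt T),\qquad \operatorname{Var}U_G\le8\,\|G\|_\infty^2\,s\,e^{s}\,\mathcal N(\tau^{-2}).$$

**Corollary 2** *With $s=\kappa\sigma^2/(4m\lambda)$,*

$$\big|\mathbb E\,\widehat{\mathcal N}_\sigma(\lambda)-\mathcal N(\lambda)\big|\le\frac{\mathcal N(\lambda)}{\cosh\sigma},\qquad
\operatorname{Var}\widehat{\mathcal N}_\sigma(\lambda)\le32\,(2+\sigma)^4\,s\,\max\{1,e^{s-2\sigma}\}\,\mathcal N(\lambda).$$

### 3.1 Proof

The key step bounds cycles of resolvents. For complex $z\notin[0,\kappa]$, put $R_z=(z-T)^{-1}$ and

$$c_z(x_1,\dots,x_k)=\operatorname{Tr}[P_{x_1}R_z\cdots P_{x_k}R_z].$$

**Lemma 3** *Let $\omega$ be a finite complex measure on a compact set disjoint from $[0,\kappa]$. For $k\ge1$,*

$$\Big\|\int c_z\,d\omega(z)\Big\|_{L^2(\rho^k)}^2\le\sum_i(\kappa t_i)^k\Big(\int\frac{d|\omega|(z)}{|z-t_i|^k}\Big)^2 .$$

PROOF. Almost every $K_x$ lies in the closed span of the $e_i$. Projecting onto the first $d$ eigenvectors and letting $d\to\infty$, with bounded convergence, reduces the claim to finite dimension and invertible $T$.

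On $\mathcal H\otimes\mathcal H$ define

$$\Omega=\int P_x\otimes P_x\,d\rho(x),\qquad W=\kappa\,T^{1/2}\otimes T^{1/2},\qquad C=W^{-1/2}\Omega W^{-1/2}.$$

Since $0\preceq P_x\preceq\kappa$, we have $0\preceq\Omega\preceq\kappa T\otimes1$ and $\Omega\preceq1\otimes\kappa T$. (In quantum information this is the reduction criterion [6].) The arithmetic–geometric mean inequality gives

$$W^{-1}\preceq\tfrac12(\kappa T\otimes1)^{-1}+\tfrac12(1\otimes\kappa T)^{-1}.$$

Hence $\|C\|=\|\Omega^{1/2}W^{-1}\Omega^{1/2}\|\le1$.

Fix $z,z'$. The operator $E=W(R_z\otimes R_{\bar z'})$ is diagonal in the basis $e_i\otimes e_j$. Its entries have modulus $b_i(z)b_j(z')$, where $b_i(z)=\sqrt{\kappa t_i}/|z-t_i|$. Independence of the $k$ inputs gives

$$\int c_z\,\overline{c_{z'}}\,d\rho^k=\operatorname{Tr}\big[(\Omega\,(R_z\otimes R_{\bar z'}))^k\big]=\operatorname{Tr}\big[(C^{1/2}EC^{1/2})^k\big].$$

Write $E=|E|^{1/2}V|E|^{1/2}$ with $V$ unitary. By Hölder's inequality for Schatten norms, the last trace has modulus at most $\operatorname{Tr}[(C^{1/2}|E|C^{1/2})^k]$.

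For $\|w\|\le1$, Jensen's inequality gives $\langle w,|E|w\rangle^k\le\langle w,|E|^kw\rangle$. Apply it to $w=C^{1/2}f$ and sum over an orthonormal eigenbasis $f$ of $C^{1/2}|E|C^{1/2}$. We obtain

$$\Big|\int c_z\,\overline{c_{z'}}\,d\rho^k\Big|\le\operatorname{Tr}[C|E|^k]=\sum_{i,j}\frac{q_{ij}}{\kappa\sqrt{t_it_j}}\,b_i(z)^kb_j(z')^k,$$

where $q_{ij}=\int\langle K_x,e_i\rangle^2\langle K_x,e_j\rangle^2d\rho$. These numbers are symmetric and satisfy $\sum_jq_{ij}\le\kappa t_i$.

Integrate in $z,z'$ and put $\beta_i=\int b_i^k\,d|\omega|$. The left side of the lemma is at most

$$\sum_{i,j}\frac{q_{ij}\beta_i\beta_j}{\kappa\sqrt{t_it_j}}\le\sum_{i,j}\frac{q_{ij}}{2\kappa}\Big(\frac{\beta_i^2}{t_i}+\frac{\beta_j^2}{t_j}\Big)\le\sum_i\beta_i^2.\qquad\square$$

PROOF. [Theorem 1] Assume $\|G\|_\infty=1$ and put $\varphi(t)=G(\sqrt t)$. By (1), $|a_j|\le\tau^{2j}/(2j)!$. The absolute values of the terms of $U_G$ therefore sum to at most $\cosh(\tau\sqrt{\kappa M/m})$. So $U_G$ is square integrable, and expectations may be taken term by term. In particular $\mathbb E\,U_G=\sum_ja_j\operatorname{Tr}T^j=\operatorname{Tr}\varphi(T)$.

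The operator $\nabla_{x_1}\cdots\nabla_{x_k}$ keeps the cycles that pass through all $k$ added points. Averaging over their other points gives

$$\mathbb E\,\nabla_{x_1}\cdots\nabla_{x_k}U_G=m^{-k}\,\partial_{\theta_1}\cdots\partial_{\theta_k}\operatorname{Tr}\varphi\Big(T+\sum_l\theta_lP_{x_l}\Big)\Big|_{\theta=0}.$$

The derivative in $\theta_k$ is $\operatorname{Tr}[P_{x_k}\varphi'(T+\sum_l\theta_lP_{x_l})]$. Represent $\varphi'$ by Cauchy's formula and differentiate the resolvent in the other variables. The mixed derivative becomes a sum of $(k-1)!$ copies, with permuted arguments, of

$$f_k=\frac1{2\pi i}\oint\varphi'(z)\,c_z\,dz.$$

By (2) and the triangle inequality,

$$\operatorname{Var}U_G\le\sum_{k\ge1}\frac{(k-1)!}{k\,m^k}\,\|f_k\|^2_{L^2(\rho^k)}.\tag{4}$$

For $k=1$ we have $f_1(x)=\langle K_x,\varphi'(T)K_x\rangle$. Using Cauchy–Schwarz, $G'(0)=0$ and (1), the first term of (4) is at most

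$$\frac\kappa m\sum_it_i\varphi'(t_i)^2=\frac{\kappa}{4m}\sum_iG'(\sqrt{t_i})^2\le s\sum_i\min(1,\tau^2t_i)\le2s\,\mathcal N(\tau^{-2}).$$

For $k\ge2$, apply Lemma 3 to the boundary of $\{\zeta^2:|\operatorname{Re}\zeta|\le b,\ |\operatorname{Im}\zeta|\le r\}$ and let $b\to\infty$. On the closing arc $\operatorname{Re}\zeta=b$, the integral of $|\varphi'(z)\,dz|$ stays bounded and $|z-t_i|\ge b^2-\kappa$. Since $\sum_it_i^k<\infty$, this arc contributes nothing in the limit.

What remains is the parabola $z=(v+ir)^2$, $v\in\mathbb R$. On it $|\varphi'(z)\,dz|\le\tau e^{\tau r}dv$, and for $t\ge0$

$$|z-t|^2=\big((v-\sqrt t)^2+r^2\big)\big((v+\sqrt t)^2+r^2\big)=(v^2+r^2-t)^2+4r^2t .$$

The second form gives $|z-t|\ge2r\sqrt t$. The first, by convolution of two Cauchy densities, gives $\int|z-t|^{-2}dv=\pi/(2r(t+r^2))$. Together,

$$\frac{t^{k/2}}{2\pi}\int\frac{|\varphi'(z)\,dz|}{|z-t|^k}\le\frac\tau2\,\frac{e^{\tau r}}{(2r)^{k-1}}\,\frac t{t+r^2}.$$

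With $r=k/\tau$, Lemma 3 yields

$$\|f_k\|^2\le(\kappa\tau^2/4)^k\,e^{2k}k^{2-2k}\,\mathcal N(\tau^{-2}).$$

Since $k!\le e\sqrt k\,(k/e)^k$, the $k$-th term of (4) is at most $e^2\,k\,s^k\,\mathcal N(\tau^{-2})/k!$. Summing over $k$ and using $e^2<8$ proves the theorem. $\square$

PROOF. [Corollary 2] The bias bound is immediate from (3). For the variance, the identity

$$\int_0^\sigma\sinh(\sigma-\xi)\cos\xi v\,d\xi=\frac{\cosh\sigma-\cos\sigma v}{1+v^2}$$

shows that (3) equals

$$\frac{1-\cos\sigma v}{\cosh\sigma}+\int_0^\sigma\frac{\sinh(\sigma-\xi)}{\cosh\sigma}\,(1-\cos\xi v)\,d\xi .$$

The two weights are at most $2e^{-\sigma}$ and $e^{-\xi}$. By Theorem 1, the statistic belonging to $1-\cos\xi v$ has variance at most $32\,s\,(2+\sigma)^2\mathcal N(\lambda)\,e^{s\xi^2/\sigma^2}$. By convexity, $e^{-\xi+s\xi^2/(2\sigma^2)}\le\max\{1,e^{s/2-\sigma}\}$ on $[0,\sigma]$. Since $U_G$ is linear in $G$, Minkowski's inequality gives the claim. $\square$

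## 4 Optimal Sample Size in the Semi-supervised Setting

We now show that the exponent $s$ in Theorem 1 marks the exact limit of what unlabelled data can reveal.

### 4.1 Main Result

Put

$$\Gamma(\sigma,\lambda,D)=\frac{\kappa\,\sigma^2}{4\,\lambda\log D}.$$

Let $\mathcal P(\lambda,D)$ be the set of marginals for the Kronecker kernel with $D\le\mathcal N(\lambda)\le D\log D$. In the next two theorems $D\to\infty$, and $\lambda$ and $m$ may depend on $D$. Estimators may know $D$ and $\delta$.

**Theorem 4** *Fix $\varepsilon,\eta\in(0,1/2)$. Let $D^{-1/2+\eta}\le\delta\le1-\eta$ and $\sigma_\delta=\operatorname{arccosh}(1/\delta)$.*

*(1) If $m\ge(1+\varepsilon)\,\Gamma(\sigma_\delta,\lambda,D)$, there is an estimator based on $m$ inputs such that*

$$\mathrm P\big[\,|\widehat{\mathcal N}-\mathcal N(\lambda)|>\delta\,\mathcal N(\lambda)\big]\to0,$$

*uniformly over all kernels bounded by $\kappa$ and all marginals with $\mathcal N(\lambda)\ge D$.*

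*(2) If $m\le(1-\varepsilon)\,\Gamma(\sigma_\delta,\lambda,D)$ and $D^{1+\eta}\le\kappa/\lambda$, every estimator based on $m$ inputs satisfies*

$$\sup_{\rho\in\mathcal P(\lambda,D)}\mathrm P\big[\,|\widehat{\mathcal N}-\mathcal N(\lambda)|>\delta\,\mathcal N(\lambda)\big]\ge\tfrac12-o(1).$$

The same sample size governs every functional $\mathcal N_u$. Define

$$\mathcal E_\sigma(u)=\inf\{\|u-g\|_\infty:\ g\in\mathcal B_\sigma,\ g(i)=0\}.$$

**Theorem 5** *Fix a bounded continuous even $u$, numbers $\sigma,\delta>0$, and $\varepsilon,\eta\in(0,1/2)$. Say that an estimator fails if it differs from $\mathcal N_u(\lambda)$ by more than $\delta\,\mathcal N(\lambda)$.*

*(1) If $\delta>\mathcal E_\sigma(u)$ and $m\ge(1+\varepsilon)\Gamma(\sigma,\lambda,D)$, some estimator fails with probability $o(1)$, uniformly over all kernels bounded by $\kappa$ and all marginals with $\mathcal N(\lambda)\ge D$.*

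*(2) If $\delta<\mathcal E_\sigma(u)$, $m\le(1-\varepsilon)\Gamma(\sigma,\lambda,D)$ and $D^{1+\eta}\le\kappa/\lambda$, every estimator fails with probability at least $\frac12-o(1)$ for some $\rho\in\mathcal P(\lambda,D)$.*

**Remark 1** The condition $D^{1+\eta}\le\kappa/\lambda$ excludes only effective dimensions close to their largest possible value $\kappa/\lambda$. It covers the usual regime $\mathcal N(\lambda)=O(\lambda^{-1/b})$, $b>1$. The lower bounds are worst-case statements, and particular kernels can be easier.

### 4.2 Proof

We first prove the upper bounds. They use $\cosh(\alpha+\beta)\ge\cosh\alpha\cosh\beta$ for $\alpha,\beta\ge0$.

PROOF. [Theorems 4 and 5, Item 1] Write $\Gamma$ for the sample size in the statement. It tends to infinity because $\kappa/\lambda\ge D$. With probability $1-o(1)$, the $m$ inputs therefore suffice to produce a Poisson sample of rate $(1+\varepsilon)\Gamma/(1+\varepsilon/8)$.

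For Theorem 4, use $\widehat{\mathcal N}_\sigma(\lambda)$ with $\sigma=(1+\varepsilon/8)\sigma_\delta$. Its relative bias is at most $\delta/\cosh(\varepsilon\sigma_\delta/8)$, which is below $\delta$ by a fixed factor. Moreover $e^{-\sigma}\le\delta$, $\sigma=O(\log D)$ and

$$s=\frac{(1+\varepsilon/8)^3}{1+\varepsilon}\log D\le(1-\varepsilon/4)\log D.$$

Corollary 2 and Chebyshev's inequality bound the failure probability by

$$O(\log^5D)\,\frac{\max\{1,\delta^2D^{1-\varepsilon/4}\}}{\delta^2D}\le O(\log^5D)\,\big(D^{-2\eta}+D^{-\varepsilon/4}\big).$$

For Theorem 5, choose $g\in\mathcal B_\sigma$ with $g(i)=0$ and $\|u-g\|_\infty<\delta$. Then $G(\sqrt\lambda v)=v^2g(v)/(1+v^2)$ defines an element of $\mathcal B_{\sigma/\sqrt\lambda}$. The bias of $U_G$ is at most $\|u-g\|_\infty\mathcal N(\lambda)$. By Theorem 1 its variance is $O(D^{1-\varepsilon/4}\log D)\,\mathcal N(\lambda)=o(\mathcal N(\lambda)^2)$. $\square$

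The lower bounds need two lemmas. Call a signed measure $\nu$ on $[0,\infty)$ *$\sigma$-admissible* if its total variation is at most $1$ and, for some constant $A$,

$$\hat\nu(\xi):=\int\cos\xi v\,d\nu(v)=A\cosh\xi\qquad(0\le\xi\le\sigma).$$

In both lemmas, $\varepsilon\in(0,1/2)$ and $\sigma_0>0$ are fixed, and $\sigma_0\le\sigma\le\frac12\log D$. The measure $\nu$ is $\sigma$-admissible and may depend on $D$. The symbol $\tilde O$ hides powers of $\log D$. We set

$$a=\frac\varepsilon2,\qquad L=\Big(1-\frac\varepsilon2\Big)\frac{\sigma^2}{4\log D},\qquad p_j(t)=\frac{e^{-t}t^j}{j!},$$

and, for $j\ge1$,

$$h_j(v)=\frac{1+v^2}{v^2}\,e^{-aLv^2}p_j(Lv^2)=\frac Lj\,(1+v^2)\,e^{-aLv^2}p_{j-1}(Lv^2).$$

Both $L$ and $1/L$ are $O(\log D)$, and $\sigma/L\ge8$.

**Lemma 6** *On the real line, $0\le h_j\le(1+L)(1+a)^{1-j}$. Uniformly in $j$,*

$$\int h_j\,d\nu=\tilde O\big(D^{-1/2-\varepsilon/8}\big).$$

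PROOF. With $t=Lv^2$ we have $h_j=e^{-at}\big(Lp_{j-1}(t)/j+p_j(t)\big)$. The first claim follows from $e^{-at}p_j(t)=(1+a)^{-j}p_j((1+a)t)$.

The function $h_j$ is entire and even, and $h_j(i)=0$. Since $|p_{j-1}(z)|\le e^{|z|-\operatorname{Re}z}$,

$$|h_j(v+iy)|\le L(1+v^2+y^2)\,e^{-aLv^2}\,e^{(2+a)Ly^2}.$$

In the Fourier integral $\hat h_j(\xi)=\int h_j(v)e^{i\xi v}dv$, shift the line of integration to height $y=\sigma/((4+2a)L)$. Here $4/3\le y=O(\log D)$. For $\xi\ge\sigma$ this gives

$$|\hat h_j(\xi)|\le\tilde O(1)\exp\Big(-\frac{\sigma^2}{4(2+a)L}\Big)e^{-y(\xi-\sigma)}\le\tilde O\big(D^{-1/2-\varepsilon/8}\big)\,e^{-4(\xi-\sigma)/3},\tag{5}$$

because $(2+a)(1-\varepsilon/2)\le2-\varepsilon/2$.

By (5), the inversion formula $h_j(z)=\pi^{-1}\int_0^\infty\hat h_j(\xi)\cos\xi z\,d\xi$ also holds at $z=i$. Subtracting $Ah_j(i)=0$ and using admissibility, we get

$$\int h_j\,d\nu=\frac1\pi\int_\sigma^\infty\hat h_j(\xi)\big(\hat\nu(\xi)-A\cosh\xi\big)\,d\xi .$$

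Since $|\hat\nu|\le1$ and $|A|\cosh\sigma\le1$, the bracket has modulus at most $2e^{\xi-\sigma}$. Now apply (5). $\square$

**Lemma 7** *Fix $\eta,\gamma>0$ and a bounded continuous even $u$. Suppose that $D^{1+\eta}\le\kappa/\lambda$, $\delta\ge D^{-1/2+\eta}$, $m\le(1-\varepsilon)\Gamma(\sigma,\lambda,D)$ and*

$$\int u(v)\,e^{-aLv^2}d\nu(v)\ge(1+\gamma)\,\delta .\tag{6}$$

*Then every estimator based on $m$ inputs misses $\mathcal N_u(\lambda)$ by more than $\delta\,\mathcal N(\lambda)$ with probability at least $\frac12-o(1)$, for some $\rho\in\mathcal P(\lambda,D)$.*

PROOF. Put $m'=L\kappa/\lambda=(1-\varepsilon/2)\Gamma(\sigma,\lambda,D)$. A Poisson sample of rate $m'$ has at least $m$ points with probability $1-o(1)$, so it suffices to treat such samples. Note that $m'\gtrsim D^{1+\eta}/\log D$. Set $n=D\sqrt{\log D}$ and $J=\lceil\log^2D\rceil$.

*The two priors.* Let $\nu_+$ and $\nu_-$ be the positive and negative parts of $\nu$, each moved by the map $v\mapsto\max(v,v_0)$. Choose $v_0>0$ so small that the move changes the integrals of $h_1,\dots,h_J$, and the integral in (6), by at most $1/n$. For each sign, draw a Poisson process on $(0,\infty)$ with the finite intensity

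$$\Lambda_\pm(dv)=n\,\frac{1+v^2}{v^2}\,e^{-aLv^2}\,\nu_\pm(dv)+\frac{4D}J\sum_{j=1}^J\boldsymbol\delta_{\sqrt{j/L}}(dv),$$

where $\boldsymbol\delta$ denotes a unit point mass. Each point $v$ of the process becomes an atom of $\rho$ with mass $\lambda v^2/\kappa$. This atom has eigenvalue $\lambda v^2$ and is observed $\mathrm{Poisson}(Lv^2)$ times.

Place the atoms in $\{1,\dots,Q\}$ by a uniformly random injection, where $Q$ is so large that this is possible with probability $1-o(1)$. Give the remaining mass to $0$. The sum $S=\sum Lv^2$ over the process has mean and variance $\tilde O(D)$. The atoms therefore have total mass $S/m'\le1/2$ with probability $1-o(1)$. We discard the exceptional events.

*The priors cannot be distinguished.* Let $F_j$ be the number of atoms observed exactly $j$ times, $j\ge1$. By the marking theorem, the $F_j$ are independent Poisson variables with means

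$$\mu_j^\pm=\int p_j(Lv^2)\,d\Lambda_\pm,\qquad \mu_j^+-\mu_j^-=n\int h_j\,d(\nu_+-\nu_-).$$

Lemma 6 gives

$$\max_{j\le J}|\mu_j^+-\mu_j^-|=\tilde O\big(D^{1/2-\varepsilon/8}\big),\qquad\sum_{j>J}j\,|\mu_j^+-\mu_j^-|=o(1).\tag{7}$$

Since $p_j(j)\ge1/(e\sqrt j)$, the common part of the intensities ensures $\mu_j^\pm\ge D/J^{3/2}$ for $j\le J$. By the Hellinger bound for products of Poisson laws, the squared total variation distance between the two laws of $(F_j)$ is at most

$$\sum_j\Big(\sqrt{\mu_j^+}-\sqrt{\mu_j^-}\Big)^2=\tilde O\big(D^{-\varepsilon/4}\big)+o(1).$$

The sample also contains the point $0$, which is observed $\mathrm{Poisson}(m'-S)$ times. Because $\mathbb E_\pm S=\sum_jj\mu_j^\pm$, (7) shows that $|S-\mathbb E_+S|=\tilde O(\sqrt D)=o(\sqrt{m'})$ with probability $1-o(1)$ under either prior. At a cost $o(1)$ in total variation, we may thus replace this count by an independent $\mathrm{Poisson}(m'-\mathbb E_+S)$ variable.

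Given this count and $(F_j)$, the law of the sample does not depend on the sign, because the atoms were placed uniformly. The two laws of the sample are therefore at total variation distance $o(1)$.

*The functionals are separated.* Let $A_\pm$ and $B_\pm$ be the prior means of $\mathcal N_u(\lambda)$ and $\mathcal N(\lambda)$. The common part contributes $(4D/J)\sum_{j\le J}j/(j+L)$ to $B_\pm$, and this lies in $[2D,4D]$ for large $D$. Hence

$$B_\pm\ge2D,\qquad B_++B_-\le n+8D,\qquad A_+-A_-\ge(1+\gamma)\,\delta n-1 .$$

The prior variances of the two functionals are at most $\|u\|_\infty^2B_\pm$ and $B_\pm$. With probability $1-o(1)$, both are within $\sqrt n\log n$ of their means, and then $\rho\in\mathcal P(\lambda,D)$.

On this event, a successful estimate lies within $\delta B_\pm+(1+\delta)\sqrt n\log n$ of $A_\pm$. These two intervals are disjoint for large $D$, because $D=o(n)$ and $\delta\ge D^{-1/2+\eta}$. The two success probabilities therefore sum to at most $1+o(1)$. $\square$

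It remains to choose $\nu$.

PROOF. [Theorem 4, Item 2] Put $\sigma=(1-\varepsilon/4)\sigma_\delta$. It is bounded away from zero, and $\sigma\le\log(2/\delta)\le\frac12\log D$ for large $D$. Also $m\le(1-\varepsilon/2)\Gamma(\sigma,\lambda,D)$. With $v_k=k\pi/\sigma$, define

$$\nu=\frac{\tanh\sigma}{\sigma}\sum_{k\in\mathbb Z}\frac{(-1)^k}{1+v_k^2}\,\boldsymbol\delta_{|v_k|}.$$

The Fourier series of $\cosh$ on $[-\sigma,\sigma]$ shows that $\hat\nu$ is the $2\sigma$-periodic extension of $\cosh\xi/\cosh\sigma$. The total variation of $\nu$ equals $\hat\nu(\sigma)=1$, so $\nu$ is $\sigma$-admissible.

For $b>0$, the function $e^{-bv^2}$ is a Gaussian average of $\cos\xi v$. Since $\hat\nu\ge1/\cosh\sigma$ everywhere,

$$\int e^{-bv^2}d\nu\ge\frac1{\cosh\sigma}\ge\delta\cosh(\varepsilon\sigma_\delta/4).$$

This is (6) for $u=1$ and a fixed $\gamma>0$. Apply Lemma 7 with $\varepsilon/2$ in place of $\varepsilon$. $\square$

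PROOF. [Theorem 5, Item 2] View $\mathcal M=\{g\in\mathcal B_\sigma:g(i)=0\}$ as a subspace of $L^\infty(0,\infty)$. The condition on the Fourier support is tested against Schwartz functions. On $\mathcal B_\sigma$, the value $g(i)$ is the integral of $g$ against a Schwartz function whose Fourier transform equals $\cosh\xi$ near $[-\sigma,\sigma]$. Thus $\mathcal M$ is weak-$*$ closed.

By Hahn–Banach duality, $\mathcal E_\sigma(u)$ is the supremum of $\int uq$ over all $q\in L^1(0,\infty)$ that annihilate $\mathcal M$ and have $\|q\|_1\le1$. Choose such a $q$ with $\int uq>\delta$, and put $d\nu=q\,dv$.

For $0\le\xi\le\sigma$, the function $\cos\xi v-\cosh\xi$ lies in $\mathcal M$, so $\nu$ is $\sigma$-admissible. As $\sigma$ is fixed, $L\to0$, and dominated convergence gives (6) for large $D$. Lemma 7 completes the proof. $\square$

### 4.3 Model Selection from Unlabelled Data

We finally give counterparts of the two procedures of [4]. Each step uses a fresh Poisson sample. We take $\sigma=2$ for rough estimates, so that the relative bias is below $0.27$.

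The first procedure removes the knowledge of $D$ from Theorem 4.

`eff_dim`$(\lambda,\delta,\varepsilon)$

- For $j=\lceil\log_2(\kappa/\lambda)\rceil,\dots,1,0$, compute $Z_j=\widehat{\mathcal N}_2(2^j\lambda)$ at rate $\kappa/(2^j\lambda)$.
- Stop at the first $j$ with $Z_j\ge\exp(2^{j/2})$. If there is none, return $0$.
- Return the estimator of Theorem 4(1), with $D=Z_j/2$ and $\varepsilon/2$ in place of $\varepsilon$.

**Theorem 8** *Fix $\delta\in(0,1)$ and $\varepsilon\in(0,1/2)$. As $\mathcal N(\lambda)\to\infty$, with probability tending to one uniformly over kernels, marginals and $\lambda$, the procedure has relative error at most $\delta$ and draws at most*

$$(1+\varepsilon)\,\frac{\kappa\operatorname{arccosh}^2(1/\delta)}{4\lambda\log\mathcal N(\lambda)}$$

*inputs. No procedure has this property with $1-\varepsilon$ in place of $1+\varepsilon$.*

PROOF. Write $N=\mathcal N(\lambda)$ and $j_*=\lfloor2\log_2\log N\rfloor$. Every step of the loop has $s=1$, so $\operatorname{Var}Z_j=O(\mathcal N(2^j\lambda))$ and $\mathbb EZ_j^2=O(N^2)$.

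For $j\ge j_*+2$, the thresholds start above $N^{\sqrt2}$ and grow doubly exponentially in $j$. By Markov's inequality, the probability of stopping at any such $j$ tends to zero.

For $|j-j_*|\le1$ we have $\mathcal N(2^j\lambda)\ge N/(2\log^2N)$. By Chebyshev's inequality, these three $Z_j$ are within a factor $2$ of $\mathcal N(2^j\lambda)$ with probability $1-o(1)$. The threshold at $j_*-1$ is at most $N^{1/\sqrt2}$. The loop therefore stops at one of these three indices, with $N/(8\log^2N)\le D\le N$.

The total rate of the steps $j\ge j_*-1$ is $O(\kappa/(\lambda\log^2N))$, which is negligible. Since $\log D/\log N\to1$, the first claim follows from Theorem 4(1), applied conditionally on the loop. The second follows from Theorem 4(2), because $\log\mathcal N(\lambda)\ge\log D$ on $\mathcal P(\lambda,D)$. $\square$

For $\ell$ labelled examples and a source exponent $c\in(1,2]$, the parameter sought in [4] is the solution $\lambda_*$ of $\mathcal N(\lambda_*)=\ell\lambda_*^c$.

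`mod_sel`$(\ell,c)$

- For $k=0,1,\dots$, put $\lambda_k=2^{-k}\kappa$ and $D_k=\ell\lambda_k^c$.
- If $D_k<3$, return $\lambda_k$.
- Compute $\widehat{\mathcal N}_2(\lambda_k)$ at rate $2\kappa/(\lambda_k\log D_k)$, and return $\lambda_k$ if it is at least $D_k$.

**Corollary 9** *Suppose $T$ has infinite rank. As $\ell\to\infty$, with probability tending to one, the procedure returns a value in $[\lambda_*/8,\,2\lambda_*]$ after $O\big(\kappa/(\lambda_*\log\mathcal N(\lambda_*))\big)$ unlabelled samples.*

PROOF. We have $\lambda_*\to0$ and $N_*:=\mathcal N(\lambda_*)\to\infty$. Step $k$ has $s=\frac12\log D_k$, so its variance is $O(\sqrt{D_k}\log D_k)\,\mathcal N(\lambda_k)$.

If $\lambda_k\ge2\lambda_*$, then $\mathcal N(\lambda_k)\le N_*\le D_k/2$. The step stops with probability $O(D_k^{-1/2}\log D_k)$, and these probabilities sum to $o(1)$.

At the first $\lambda_k\le\lambda_*/4$ we have $\mathcal N(\lambda_k)\ge4D_k$ and $D_k\ge N_*/64$. This step stops with probability $1-o(1)$. The rates up to it sum to $O(\kappa/(\lambda_*\log N_*))$. $\square$

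The returned value is independent of the labelled data. Substituting it for $\lambda_*$ changes both $\lambda^c$ and $\mathcal N(\lambda)/\ell$ by bounded factors, so the RLS rate of [4, Theorem 1] is preserved.

These results concern sample size only. The statistic $U_G$ sums over cycles of all lengths, and we do not know whether the sharp constant can be attained in polynomial time.
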